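\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Z}{\mathbb{Z}}

\title{The Limits of Tour-Based Bounds for the\\ Traveling Tournament Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Traveling Tournament Problem (TTP-$k$), $n$ teams play a double round-robin with at most $k$ home games or away games in a row, and the total travel is to be minimized. For metric distances and $k\geq n/2$, Zhao and Xiao turn any Hamiltonian cycle $T$ into a schedule of cost at most $nd(T)+c\Delta/n$ with $c=10$, where $\Delta$ is the total distance over all ordered pairs of teams. Such a bound gives the approximation ratio $3/2+c/4$. In this paper, we study how small $c$ can be. For $k=n-1$ and schedules whose second season mirrors the first up to a cyclic shift, the best constant is exactly 5. Hence, for these schedules, this argument cannot beat the known ratio $2.75$. If the schedule moreover follows the rotation scheme, with any labeling and any choice of venues, the best constant valid for all $k\geq n/2$ and $n\geq 6$ is exactly 8. Even with no restriction on the schedule, $c$ is at least 3. The construction that attains 8 also leads to a $3.5$-approximation algorithm for metric TTP-$k$ with any $k\geq2$.
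\end{abstract}

\section{Introduction}
The traveling tournament problem (TTP-$k$), proposed in~\cite{easton}, is a standard model of travel minimization in sports scheduling. An even number $n\geq4$ of teams is given. In a \emph{schedule}, every team plays one game on each of $2(n-1)$ days and visits the venue of every other team exactly once. The goal is to minimize the \emph{cost}, i.e., the total distance traveled, under the following rules.

\medskip
\noindent\textbf{Traveling Tournament Problem (TTP-$k$)}
\begin{itemize}
\item \emph{Direct-traveling}: A team starts and ends at home, and goes straight from each game to the next.
\item \emph{No-repeat}: The two games of a pair of teams are not on consecutive days.
\item \emph{Bounded-by-$k$}: No team has more than $k$ home games or more than $k$ away games in a row.
\end{itemize}
A schedule is \emph{$k$-feasible} if it obeys the last two rules. Throughout, the distance function $d$ is symmetric and satisfies the triangle inequality. We write $\Delta=\sum_{x,y}d(x,y)$ for the sum over ordered pairs, $T^*$ for a shortest Hamiltonian cycle, and $\OPT$ for the optimal cost.

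TTP-$k$ is APX-hard for $k=n-1$~\cite{bendayan} and for each fixed $k\geq3$~\cite{zxapx}. A recent survey is~\cite{survey}. In terms of approximation algorithms for large $k$, Yamaguchi \emph{et al.}~\cite{yamaguchi} obtained the ratio $(5k-7)/(2k)+O(k/n)$ for $k>5$, and Imahori \emph{et al.}~\cite{imahori} obtained $2.75$ for $k=n-1$. Zhao and Xiao~\cite{zx}, correcting and improving the work of Westphal and Noparlik~\cite{wn}, obtained 5 for all $k\geq2$ and 4 for $k\geq n/2$. They showed that, given a Hamiltonian cycle $T$, one can compute in polynomial time a $k$-feasible schedule of cost at most
\begin{equation}\label{eq:zx}
(1-1/k)nd(T)+(2/k)\Delta+(10/n)\Delta,
\end{equation}
and that the term $(2/k)\Delta$ can be dropped if $k\geq n/2$. In the latter range, the cost is thus at most
\begin{equation}\label{eq:form}
nd(T)+c\Delta/n
\end{equation}
with $c=10$. Since $nd(T^*)\leq\OPT$ and $\Delta\leq(n/4)\OPT$, a $3/2$-approximate cycle $T$ turns~\eqref{eq:form} into the ratio $3/2+c/4$. They asked whether their technique can improve the ratio $2.75$ for $k=n-1$. With a bound of the form~\eqref{eq:form}, this would need $c<5$.

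In terms of lower bounds, the usual tool is the independent lower bound, in which every team plans its own trips. For $k=n-1$ it equals $nd(T^*)$, and so it says nothing about $c$. The closest earlier result that we know is by Urrutia and Ribeiro~\cite{urrutia}: every schedule contains at least $n^2+n/2-1$ moves. On the instance with unit distances, this gives $c\geq1/2$. Counts of moves were later combined computationally with the independent lower bound~\cite{melo,cheung}.

In this paper, we determine the best constant for two classes of schedules. A schedule is \emph{shift-mirrored} if its second half repeats the first with reversed venues, up to a cyclic shift of the days. This class contains all solutions of the mirrored TTP~\cite{ribeiro}. A \emph{rotation schedule} is a shift-mirrored schedule whose pairings come from the rotation scheme (the circle method), as in~\cite{imahori,zx}. We prove the following bounds on the best constant $c$ in~\eqref{eq:form}.

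\begin{center}
\begin{tabular}{llcc}
\hline
Schedules & Range of $k$ & Lower bound & Upper bound\\
\hline
arbitrary & $k=n-1$ & 3 & 5\\
shift-mirrored & $k=n-1$ & 5 & 5\\
rotation & all $k\geq n/2$, $n\geq6$ & 8 (at $k=n/2$) & 8\\
\hline
\end{tabular}
\end{center}

The first two lower bounds hold for every smaller $k$ as well. In particular, the term $(10/n)\Delta$ in~\eqref{eq:zx} cannot be removed by any construction. The ratio $3/2+c/4$ stops at exactly $2.75$ for shift-mirrored schedules, and at exactly $3.5$ for rotation schedules with $k=n/2$. These statements limit guarantees of the form~\eqref{eq:form}; they are not inapproximability results.

The upper bound 5 is essentially due to Imahori \emph{et al.}~\cite{imahori}. We obtain the upper bound 8 by reversing all venues of their schedule at regular times, and we analyze it with a random labeling as in~\cite{zx}. For $k\geq3$, this replaces 10 by 6 in~\eqref{eq:zx}. Together with a new lower bound on $\OPT$, it improves both ratios of~\cite{zx} to $3.5$.

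The lower bounds come from a cycle with many chords, on which a cheap schedule must move almost every visitor to a neighboring venue each day. Since a venue always holds zero or two teams, a line of visitors moving in one direction forces some team to make a long move. The alternative is that visitors pass each other in opposite directions. We show that this is rare in a shift-mirrored schedule, and that it gives a limited saving in any schedule.

The instances are introduced in Section~\ref{sec:inst}. In Section~\ref{sec:lower}, we prove the lower bounds: Section~\ref{sec:bounds} collects some counting lemmas, Section~\ref{sec:general} treats arbitrary and shift-mirrored schedules, and Section~\ref{sec:rot} treats rotation schedules. Section~\ref{sec:alg} gives the matching algorithm, and Section~\ref{sec:concl} concludes.

\section{The Instances}\label{sec:inst}
Let $N=n-1$ and $s(x)=\sum_y d(x,y)$. Games are played on days $1,\dots,2N$, and all teams are at home on days $0$ and $2N+1$. The first $N$ days and the last $N$ days are the two \emph{seasons}. The \emph{status} of a team on a day is home or away. A venue is \emph{open} if its team is at home, and \emph{closed} otherwise. A \emph{trip} is a maximal run of away games of a team.

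\emph{Transition $t$} leads from day $t$ to day $t+1$. A \emph{move} is a change of venue by one team in one transition, and the two venues are its \emph{endpoints}. Following~\cite{zx}, it is a \emph{home-move} if one endpoint is the team's home, and an \emph{away-move} otherwise.

Let $\Gamma_t$ be the games of day $t$, and let a bar denote the reversal of venues. A schedule is \emph{shift-mirrored} if, for some $0\leq h<N$, it has the form
\[
\Gamma_1\cdots\Gamma_N\cdot\overline{\Gamma_{h+1}\cdots\Gamma_N\cdot\Gamma_1\cdots\Gamma_h}.
\]
It is \emph{mirrored} if $h=0$; the schedule of~\cite{zx} has $h=N-2$. Every pair of teams meets once in each season. For $1\leq t<N$ with $t\neq h$, we call the transitions $\Gamma_t\cdot\Gamma_{t+1}$ and $\overline{\Gamma_t\cdot\Gamma_{t+1}}$ \emph{twins}. Only a constant number of transitions have no twin.

A \emph{rotation schedule} is a shift-mirrored schedule whose teams can be labeled by $\Z_N\cup\{\infty\}$ so that $\Gamma_t$ pairs $i\in\Z_N$ with $t-i$ if $t-i\neq i$, and with $\infty$ otherwise. The labeling and the venues of the first season are arbitrary. Note that if $\infty$ meets $i$ in $\Gamma_t$, then it meets $i+n/2$ in $\Gamma_{t+1}$.

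In both instances below, the venues are the elements of $\Z_n$, and $|x-y|$ denotes the distance along the cycle $\Z_n$.

\subsection{A Simple Example}
When the labels must follow the given cycle, the circular instance of~\cite{easton} is enough. Here $d(x,y)=|x-y|$, so $nd(T^*)=n^2$ and $\Delta/n=n^2/4$.

\begin{lemma}\label{lem:circ}
On the circular instance, an $(n/2)$-feasible rotation schedule whose labels $0,\dots,N-1$ appear in this order around the cycle has cost at least $3n^2-O(n)$.
\end{lemma}
\begin{proof}
Shortcut the venue of $\infty$ from the routes of the other teams. All but $O(1)$ teams $i$ are within distance 2 of home just before and just after this visit. So we save at least $2s(\infty)-O(n)=n^2/2-O(n)$. A remaining trip with $g\leq n/2$ games has length at least $\min\{2g,n\}=2g$, and hence these trips cost at least $2n^2-O(n)$. Finally, in two twin transitions, $\infty$ travels at least the distance between its two opponents, which is at least $n/2-1$. This adds $n^2/2-O(n)$.
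\end{proof}

Hence, a guarantee $\alpha nd(T)+c\Delta/n$ for rotation schedules labeled along $T$ with $k=n/2$ needs $\alpha+c/4\geq3$. Unit distances show that $\alpha\geq1$, and so the resulting ratio $3\alpha/2+c/4$ is at least $3.5$. To handle other labelings and other pairings, we need a more rigid instance.

\subsection{The Main Instance}\label{sec:main}
Fix an integer $L\geq2$ and let $n$ be large. Until the end of Section~\ref{sec:lower}, asymptotic notation refers to $n\to\infty$ and may depend on $L$, but not on the schedule.

Join each $x\in\Z_n$ to $x+1$ by an edge of length 1. Join $x$ and $y$ by a chord of length $L$ whenever $2\sqrt n\leq|x-y|\leq n/2-2\sqrt n$. Let $d$ be the shortest-path distance.

\begin{lemma}\label{lem:metric}
We have $\min\{|x-y|,L\}\leq d(x,y)\leq2L$. If $2L\leq|x-y|\leq\sqrt n$ or $|x-y|\geq n/2-\sqrt n$, then $d(x,y)=2L$. Moreover, $d(T^*)=n$ and $\Delta/n=(1+o(1))Ln$.
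\end{lemma}
\begin{proof}
The lower bound on $d$ and the value of $d(T^*)$ are clear. Each venue has chords to all but $O(\sqrt n)$ venues, which gives $d\leq2L$ and the value of $\Delta$. A path shorter than $2L$ has either no chord and fewer than $2L$ unit edges, or one chord and fewer than $L$ unit edges. Neither is possible in the two stated ranges.
\end{proof}

A move from $x$ to $y$ is \emph{short} if $|x-y|<2L$, and \emph{long} otherwise. Its \emph{score} is 0 if it is short, 2 if it is long and $d(x,y)=2L$, and 1 otherwise. Let $S$ be the total score of a schedule. Every team makes at least $n$ moves, and so
\begin{equation}\label{eq:score}
\text{cost}\geq n^2+(L-1)S.
\end{equation}
Let $c\leq8$ and $L>8/\varepsilon$. By Lemma~\ref{lem:metric} and~\eqref{eq:score}, the inequality $S\geq(c-o(1))n$ implies that the cost is at least $nd(T^*)+(c-\varepsilon)\Delta/n$ for large $n$. This bound is trivial if the cost exceeds $n^2+9Ln$. We therefore make the following assumption in Section~\ref{sec:lower}.

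\begin{assumption}\label{ass}
The schedule has cost at most $n^2+9Ln$.
\end{assumption}

\section{Analyzing the Lower Bounds}\label{sec:lower}
\subsection{Some Bounds}\label{sec:bounds}
A \emph{step} is an away-move between neighboring venues $x$ and $x\pm1$. Every other move is a \emph{non-step}. A short move runs along the shorter arc between its endpoints. It \emph{crosses} the edges of this arc and \emph{skips} its inner venues.

The number of moves is $n(n-1)$ plus the number of trips, and a move between non-neighbors has length at least 2. By Assumption~\ref{ass}, there are $O(n)$ trips, $O(n)$ non-steps, and $O(n)$ skips.

\begin{lemma}\label{lem:walk}
Consider a walk through distinct venues in which consecutive venues $x,y$ satisfy $|x-y|<2L$. If it makes $j$ skips, then it crosses edges at most $j$ times in one of the two directions.
\end{lemma}
\begin{proof}
Suppose the walk has $g$ hops, and crosses edges $P$ times forward and $P'$ times backward. Then $P+P'=g+j$. Lifted to $\Z$, it visits $g+1$ distinct integers, and so $\max\{P,P'\}\geq g$.
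\end{proof}

Let $\lambda=\lceil\log n\rceil$. Cut every trip at its long away-moves, and call the resulting runs of games \emph{segments}. A segment with at least $2\lambda$ games is \emph{major}. Its \emph{sign} is the direction, $+1$ or $-1$, in which it crosses more edges (with ties broken arbitrarily). Other segments have sign 0. A step is \emph{regular} if it lies in a major segment and goes in the direction of its sign. All other moves are \emph{irregular}. A \emph{free move} is a short home-move to the first game, or from the last game, of a major segment.

\begin{lemma}\label{lem:count}
There are $O(n\lambda)$ irregular moves and at most $2n+o(n)$ free moves.
\end{lemma}
\begin{proof}
Every segment is entered by a non-step, so there are $O(n)$ segments. Those that are not major contain $O(n\lambda)$ steps. By Lemma~\ref{lem:walk}, the major ones contain $O(n)$ irregular steps. This proves the first claim.

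A free move of team $v$, together with the nearest $\lambda$ games of its segment, gives a walk of short moves from $v$ through $\lambda$ distinct other venues. This walk visits or skips all of $v+1,\dots,v+\lfloor\lambda/2\rfloor$, or all of $v-1,\dots,v-\lfloor\lambda/2\rfloor$. The walks of different free moves share no game and no move, and $v$ visits each venue once. So a team with $f$ free moves makes at least $(f-2)\lfloor\lambda/2\rfloor$ skips. Summing over the teams gives at most $2n+O(n/\lambda)$ free moves.
\end{proof}

\begin{lemma}\label{lem:boundary}
Suppose that $x$ is open and its neighbor $y$ is closed on day $t$, where $2\leq t<2N$. Then some non-step in transition $t-1$ or $t$ has an endpoint in $\{x,y\}$.
\end{lemma}
\begin{proof}
We may assume that the visitor of $x$ arrives and leaves by steps. It does not visit a venue twice, so it plays at $y$ on day $t-1$ or $t+1$. Team $y$ is at home on that day, and hence makes a home-move in transition $t-1$ or $t$.
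\end{proof}

\begin{lemma}\label{lem:ends}
The transitions $t<\sqrt n$ and $t>2N-\sqrt n$ have total score at least $n-o(n)$.
\end{lemma}
\begin{proof}
Let $r_t$ be the number of non-steps in transitions $t-1$ and $t$. Since $\sum_t r_t=O(n)$ and $\sum_{2\leq t\leq\sqrt n}1/t=\Theta(\log n)$, some $2\leq t\leq\sqrt n$ has $tr_t=o(n)$.

Consider a team that is away on day $t$ and has made no long move so far. Its home is closed, and is within $2Lt$ positions of an open venue. So its home is within $2Lt$ positions of a pair $x,y$ as in Lemma~\ref{lem:boundary}. There are $O(r_t)$ such pairs, and thus $o(n)$ such teams. Since $n/2$ teams are away, at least $n/2-o(n)$ long moves precede day $t$. Reversing time gives the same bound at the end of the schedule.
\end{proof}

\subsection{The Analysis of Arbitrary and Shift-Mirrored Schedules}\label{sec:general}
Consider a transition $t$ with $1\leq t<2N$. On both days, every venue holds zero or two teams. This gives the following property.

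\medskip
\noindent\textbf{Parity.} For every set $I$ of venues, an even number of moves of the transition have exactly one endpoint in $I$.
\medskip

A venue is left by at most one regular move and entered by at most one, and there are at most $n/2$ regular moves. So the regular moves of the transition form vertex-disjoint \emph{swaps} (two moves $x\to x+1$ and $x+1\to x$) and \emph{streams} (maximal paths in one direction). An inner venue of a stream is open on both days and is an endpoint of no move outside the stream. By parity, each end of a stream is an endpoint of an irregular move.

Divide the transitions $\sqrt n\leq t\leq2N-\sqrt n$ into \emph{windows} of $W=\lambda^4$ consecutive transitions, and discard the remainder. A window is \emph{good} if it has at most $W\lambda^2$ irregular moves. By Lemma~\ref{lem:count}, there are $(2-o(1))n/W$ good windows. We now fix one of them.

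\textbf{Gaps.} Mark every endpoint of an irregular move in the window. An unmarked venue stays open or stays closed throughout the window. By Lemma~\ref{lem:boundary}, two unmarked neighbors are both open or both closed. A \emph{gap} is a maximal arc of unmarked venues that has at least $\lambda$ venues. Thus each gap is open or closed. Only $O(\lambda^7)$ venues lie outside the gaps. So the open gaps contain $n/2-O(\lambda^7)$ venues in total, and so do the closed gaps.

Fix a \emph{central edge} in the middle of each gap. Since $\lambda\geq10L$ for large $n$, a short move crossing this edge has both endpoints in the gap. Hence, such a move is regular and the gap is open.

In each transition, every venue of an open gap is both left and entered by a regular move. So the gap either lies inside one stream or is covered by swaps. Consecutive regular moves of a team have the same direction. Therefore, two visitors that swap in the middle of the gap also move in opposite directions in the adjacent transitions of the window, and the gap is covered by swaps in those transitions too. It follows that there are two kinds of open gaps. A \emph{one-way} gap lies inside a stream in every transition of the window, and a \emph{two-way} gap is covered by swaps in every transition. No edge carries swaps in two consecutive transitions. So the central edge of a two-way gap carries a swap in every second transition.

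\textbf{Borders.} A \emph{border} is the arc of venues between the central edges of two consecutive gaps, one open and one closed. The borders are disjoint, and their number is even and positive. For a border $I$, let $E(I)$ count the endpoints in $I$ of the long moves of the window, with multiplicity. Let $F(I)$ count the free moves of the window inside $I$.

\begin{lemma}\label{lem:border}
Every border $I$ satisfies $E(I)+F(I)\geq W-O(\lambda^3)$. If its open gap is one-way, then $E(I)\geq W$.
\end{lemma}
\begin{proof}
Call a transition \emph{idle} if none of its long moves has an endpoint in $I$. Call an edge of a stream \emph{deep} if the stream has at least $2L$ further edges on each side of it.

We claim that in an idle transition no deep edge $e$ has an endpoint in $I$. Otherwise, let $I'$ be the part of $I$ between $e$ and the central edge of the closed gap. A short move crossing $e$ joins inner venues of the stream, so exactly one short move crosses $e$. None crosses the central edge of the closed gap. By parity, a long move has an endpoint in $I'$, a contradiction.

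\textbf{Case 1: the open gap is one-way.} Its central edge is always deep. So no transition is idle, and $E(I)\geq W$.

\textbf{Case 2: the open gap is two-way.} Give each visitor the sign of its current segment, and let $Q_t$ be the sum of the signs of the visitors in $I$ on day $t$. Call a transition \emph{quiet} if it is idle and has at most $\lambda^3$ irregular moves.

If transition $t$ is quiet, then $|Q_t|=O(\lambda^3)$. Indeed, at most $\lambda^3$ visitors leave by irregular moves. There are $O(\lambda^3)$ streams, and by the claim each has $O(1)$ venues in $I$. The two visitors of a swap have opposite signs, and at most one swap has exactly one venue in $I$.

At most $\lambda^3$ transitions of the window have more than $\lambda^3$ irregular moves. So $E(I)\geq W-\lambda^3$ if no transition is quiet. Otherwise, let $t_1$ and $t_2$ be the first and the last quiet transitions. The transitions outside $[t_1,t_2)$ contribute at least $W-(t_2-t_1)-\lambda^3-1$ to $E(I)$.

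Now follow $Q_t$ from day $t_1$ to day $t_2$. By symmetry, assume that $I$ lies in direction $+1$ from the central edge of its open gap. Each swap on this edge brings in a visitor of sign $+1$ and removes one of sign $-1$. These swaps raise $Q_t$ by at least $t_2-t_1-1$ in total. No other short away-move changes $Q_t$. A short home-move changes it only if it is a free move inside $I$, and then by 1. A long move changes it by at most the number of its endpoints in $I$. Since $|Q_{t_2}-Q_{t_1}|=O(\lambda^3)$, the transitions in $[t_1,t_2)$ contribute at least $t_2-t_1-O(\lambda^3)$ to $E(I)+F(I)$. Adding the two contributions proves the lemma.
\end{proof}

\begin{lemma}\label{lem:window}
A good window with $f$ free moves has score at least $2W-f-o(W)$. If it has no two-way gap, its score is at least $2W$.
\end{lemma}
\begin{proof}
If there are at least four borders, we use that the score is at least $\frac12\sum_I E(I)$ and apply Lemma~\ref{lem:border} to four of them.

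Otherwise, there are two borders $I_1$ and $I_2$, and they separate all open gaps from all closed gaps. Marked venues $x,y$ in the same border satisfy $|x-y|=O(\lambda^7)$. Those in different borders satisfy $|x-y|=n/2-O(\lambda^7)$. By Lemma~\ref{lem:metric}, a long move with both endpoints in $I_1\cup I_2$ has score 2. So the score is at least $E(I_1)+E(I_2)$, and we apply Lemma~\ref{lem:border} again.
\end{proof}

Next, we use the second season. For $1\leq t<2N$, a team $v$ is \emph{rough} in transition $t$ if its opponents on days $t$ and $t+1$ are not neighbors. In this case, $(v,t)$ is a \emph{rough pair}.

\begin{lemma}\label{lem:swaps}
A shift-mirrored schedule has $O(n)$ rough pairs and $O(n)$ swaps.
\end{lemma}
\begin{proof}
Let $(v,t)$ be rough, where $t$ has a twin. If $v$ changes status, it makes a home-move. If not, it moves between its two opponents in $t$ or in the twin. In both cases it makes a non-step. Each non-step is counted at most twice, and the transitions without a twin add $O(n)$ pairs. This proves the first claim.

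Consider a swap in transition $t$, where $u$ moves from $x$ to $x+1$ and $w$ moves from $x+1$ to $x$. Ignoring $O(n)$ swaps, we assume that days $t-1,\dots,t+2$ lie in one season. Suppose that none of the teams $u,w,x,x+2$ is rough in transitions $t-1,t,t+1$. Opponents within a season are distinct, so each of these teams meets four consecutive teams of the cycle in order. Then $w$ meets $x+2$ on day $t-1$, and $u$ meets $x+2$ on day $t+2$. The opponents of $x+2$ give $|u-w|=3$, whereas those of $x$ give $|u-w|=1$, a contradiction. So we can charge the swap to one of these rough pairs, and each rough pair is charged $O(1)$ times.
\end{proof}

\begin{theorem}\label{thm:five}
For every $\varepsilon>0$ and every sufficiently large even $n$, there is a metric instance with $n$ teams on which
\begin{itemize}
\item every schedule has cost at least $nd(T^*)+(3-\varepsilon)\Delta/n$;
\item every shift-mirrored schedule has cost at least $nd(T^*)+(5-\varepsilon)\Delta/n$.
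\end{itemize}
Neither statement needs the no-repeat or the bounded-by-$k$ constraint.
\end{theorem}
\begin{proof}
Take the main instance with $L>8/\varepsilon$. Summing Lemma~\ref{lem:window} over the good windows and using Lemmas~\ref{lem:count} and~\ref{lem:ends}, we get
\[
S\geq n+4n-2n-o(n)=(3-o(1))n.
\]
A good window with a two-way gap contains $\Omega(\lambda W)$ swaps. By Lemma~\ref{lem:swaps}, a shift-mirrored schedule has only $o(n/W)$ such windows. Hence, it has $S\geq n+4n-o(n)$. Both statements follow as explained in Section~\ref{sec:main}.
\end{proof}

\subsection{The Analysis of Rotation Schedules}\label{sec:rot}
Consider an $(n/2)$-feasible rotation schedule with shift $h$ on the main instance. In this subsection we name teams by their labels, and $p(i)\in\Z_n$ is the venue of team $i$. A \emph{label edge} $(j,j+1)$ of $\Z_N$ is \emph{rough} if $|p(j)-p(j+1)|>1$, and \emph{long} if $|p(j)-p(j+1)|\geq2L$. Each rough label edge gives $n-O(1)$ rough pairs. So there are $O(1)$ of them by Lemma~\ref{lem:swaps}.

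We read the indices of $\Gamma_t$ modulo $N$. The \emph{cyclic transition} $t\in\Z_N$ leads from $\Gamma_t$ to $\Gamma_{t+1}$. Each $t\notin\{0,h\}$ occurs once in each season. If $h\neq0$, then $h$ occurs only in the first season and $0$ only in the second.

The \emph{critical} transitions of a team $i\in\Z_N$ are $0$, $h$, and $i+j$ for each rough label edge $(j,j+1)$. We call $i$ \emph{typical} if
\begin{itemize}
\item both $2i$ and $2i+n/2$ are at distance more than $20L$ in $\Z_N$ from all its critical transitions;
\item $i+j\notin\{0,h\}$ for each rough label edge $(j,j+1)$;
\item $|p(i)-p(\infty)|>20L$.
\end{itemize}
Since $N$ is odd, all but $O(1)$ teams are typical.

Fix a typical team $i$. It meets $\infty$ in $\Gamma_{2i}$ and $i+x$ in $\Gamma_{2i+x}$ for $x\neq0$. The labels within $20L$ of $i$ occupy consecutive venues in order. So every label $j$ at distance at least $2L$ from $i$ has $|p(i)-p(j)|\geq2L$. Call the days $2i-2L,\dots,2i+2L$ \emph{near}. A \emph{switch} is a cyclic transition $t$, not between two near days, such that $i$ has different statuses in $\Gamma_t$ and $\Gamma_{t+1}$.

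Each occurrence of a switch within a season gives a long home-move. A change of status between the two seasons also gives one. Let $\eta$ be the number of these home-moves, and let $a$ be the number of switches outside $\{0,h\}$. Then $\eta\geq2a$.

\begin{lemma}\label{lem:switch}
Either $\eta\geq3$, or $a=1$ and this switch is within distance $3L$ of $2i+n/2$.
\end{lemma}
\begin{proof}
Suppose that $\eta\leq2$, so that $a\leq1$.

\textbf{Case 1: $a=0$.} Since $2i+n/2$ is far from $0$, more than $n/2$ days of the first season lie on one side of the near days. By the bounded-by-$k$ constraint, a switch occurs in this season. So $h\neq0$ and $h$ is a switch. In the same way, the second season shows that $0$ is a switch. The number of status changes around $\Z_N$ is even, so an even number of them are between near days. Hence $i$ has the same status in $\Gamma_{h+1}$ and $\Gamma_N$, and it changes status between the seasons. This gives $\eta=3$, a contradiction.

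\textbf{Case 2: $a=1$.} Then $i$ keeps its status between the seasons. Delete the near days from $\Z_N$ and cut at the switch outside $\{0,h\}$, which leaves two arcs of days. We claim that each arc is played on consecutive days with a constant status.

If $h=0$, the arc containing transition $0$ is played across the middle of the schedule, and the other arc is played in the first season. If $h\neq0$, then neither $0$ nor $h$ is a switch, because $\eta\leq2$. The statuses of $i$ in $\Gamma_N$ and $\Gamma_{h+1}$ differ, so $0$ and $h$ lie in different arcs. The arc containing $h$ is unbroken in the first season, and the other is unbroken in the second. This proves the claim.

So each arc has at most $n/2$ days, and together they have $n-4L-2$ days. The switch is therefore within distance $2L+2\leq3L$ of $2i+n/2$.
\end{proof}

\begin{theorem}\label{thm:eight}
For every $\varepsilon>0$ and every sufficiently large even $n$, there is a metric instance with $n$ teams on which every $(n/2)$-feasible rotation schedule has cost at least $nd(T^*)+(8-\varepsilon)\Delta/n$.
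\end{theorem}
\begin{proof}
Take the main instance with $L>8/\varepsilon$. It is enough to show that $S\geq8n-O(1)$. We count four disjoint groups of moves.

First, $n/2$ teams are away on the first day, and $n/2$ on the last day. For the typical ones, the first or the last move, respectively, is long. These moves have score at least $n-O(1)$.

Second, just before and just after visiting $\infty$, a typical team is at home or at a neighbor of its home. So these visits give score at least $2n-O(1)$.

The third group consists of the moves of $\infty$. Consider two twin transitions in which its opponents $i$ and $i+n/2$ are both typical. There are $n-O(1)$ such pairs of twins. In each pair, $\infty$ makes two long home-moves, or one long move from $p(i)$ to $p(i+n/2)$.

The fourth group consists of the remaining moves of the typical teams. We show that the last two groups have score at least $5n-O(1)$.

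\textbf{Case 1: at most one label edge is long.} Delete this edge, or any label edge if there is none. The remaining path of labels gives a walk with $O(1)$ skips. By Lemma~\ref{lem:walk}, labels that differ by $n/2+O(1)$ have venues $n/2-O(1)$ positions apart. A move between such venues has score 2 by Lemma~\ref{lem:metric}. So the third group has score at least $2n-O(1)$. By Lemma~\ref{lem:switch}, a typical team has three long home-moves in the fourth group, or two of score 2. This adds at least $3n-O(1)$.

\textbf{Case 2: at least two label edges are long.} The third group has score at least $n-O(1)$. A typical team $i$ passes a long label edge $(j,j+1)$ in the critical transition $i+j\notin\{0,h\}$. If this is not a switch, then $i$ makes a long away-move in one of the two seasons.

If $a\geq2$, then $\eta\geq4$. If $a\leq1$ and $\eta\geq3$, there is at least one such away-move. Otherwise, by Lemma~\ref{lem:switch}, $a=1$ and this switch is not critical, so $\eta=2$ and there are two such away-moves. In all cases, $i$ has four long moves in the fourth group. This adds at least $4n-O(1)$.
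\end{proof}

\section{The Algorithm}\label{sec:alg}
We now show that the constants 5 and 8 are attained. Let $d$ be any metric, let $T$ be a Hamiltonian cycle, and let $3\leq k\leq n-1$. Put $q=\lceil N/k\rceil$.

\subsection{The Construction}
\noindent\textbf{Step 1.} Give the label $\infty$ to a team $x$ with the smallest $s(x)$, and shortcut it from $T$ to get a cycle $T'$. Label $T'$ by $\Z_N$ in order, starting from a uniformly random team. Pair the teams by the rotation scheme.

\noindent\textbf{Step 2.} Split the first season into $q$ \emph{blocks} of consecutive days whose lengths differ by at most one. Since $q\leq\lceil N/3\rceil\leq N/2$, each block has between 2 and $k$ days.

\noindent\textbf{Step 3.} For $i\in\Z_N$, let $\sigma_i(t)$ be away if $(t-2i)\bmod2N\in\{0,\dots,N-1\}$, and home otherwise. In a game without $\infty$ on day $t$, team $i$ takes status $\sigma_i(t)$. The opponent $i$ of $\infty$ takes status $\sigma_i(t-1)$ if $t$ is the first day of a block, and $\sigma_i(t)$ if it is the last. On the other days of a block, $\infty$ keeps its status from the first day.

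\noindent\textbf{Step 4.} Reverse all venues in the even-numbered blocks, and call the resulting blocks $B_1,\dots,B_q$. Output
\[
B_1\cdots B_q\cdot\overline{B_1\cdots B_q}\quad\text{if $q$ is even,}\qquad
B_1\cdots B_q\cdot\overline{B_q\cdot B_1\cdots B_{q-1}}\quad\text{if $q$ is odd.}
\]

Step 3 is consistent: if $i$ meets $j\neq\infty$ on day $t$, then $t-2j\equiv-(t-2i)\not\equiv0,N\pmod{2N}$. Note also that $\sigma_i(t)=\sigma_i(t-1)$ unless $i$ meets $\infty$ on day $t$. For $q=1$, this is the schedule of~\cite{imahori}, up to the venues of the games of $\infty$.

\begin{lemma}\label{lem:feasible}
The output is a $k$-feasible rotation schedule. It is mirrored if $q\leq2$.
\end{lemma}
\begin{proof}
The form of the schedule is clear. The no-repeat constraint holds since $B_q$ has at least two days.

Before Step 4, team $i$ has status $\sigma_i(t)$ at the end of a block ending on day $t$, and also at the start of a block starting on day $t+1$. Moreover, $\sigma_i(N)\neq\sigma_i(0)$. Hence, after Step 4, every team in $\Z_N$ changes status at every junction of two blocks, except at $B_q\cdot\overline{B_q}$. So does $\infty$, because exactly $n/2$ teams are at home each day. A run of equal statuses thus lies in one block or in $B_q\cdot\overline{B_q}$. In the latter case, it cannot contain both a day and its reversed copy. So it has at most $k$ days in both cases.
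\end{proof}

\begin{theorem}\label{thm:upper}
Given a metric instance, a Hamiltonian cycle $T$, and $3\leq k\leq n-1$, we can compute in polynomial time a $k$-feasible rotation schedule of cost at most
\[
(1-1/k)nd(T)+(4+2q)\Delta/n,\qquad\text{where } q=\lceil(n-1)/k\rceil.
\]
If $k=n-1$, the schedule is mirrored and its cost is also at most $nd(T)+5\Delta/n$.
\end{theorem}
\begin{proof}
Let $s=s(\infty)\leq\Delta/n$. Send each team of $\Z_N$ home before and after its visit to $\infty$, and between any two blocks. By the triangle inequality, this does not decrease the cost. These teams now make three kinds of moves.

The visits to $\infty$ cost $2s$ in total. Next, consider one of the $N-q$ transitions $t$ inside a block of the first season. Apart from its visit to $\infty$, team $i$ travels along the edge $(t-i,t+1-i)$ of $T'$ in exactly one of $t$ and its twin. Over all teams, this costs $d(T')\leq d(T)$. Last, the moves to the first day or from the last day of a block cost the total distance between the pairs of teams of $\Z_N$ that meet on that day. Since $N$ is odd, a fixed pair meets on a fixed day with probability $1/N$. So each of these $4q$ days has expected cost $(\Delta/2-s)/N$.

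Let $C_\infty$ be the expected travel of $\infty$. The expected cost is at most
\begin{equation}\label{eq:cost}
(N-q)d(T)+2s+2q(\Delta-2s)/N+C_\infty.
\end{equation}
We have $C_\infty\leq2s$ and $N-q\leq(1-1/k)n$. The expression $4s+2q(\Delta-2s)/N$ is nondecreasing in $s$, and at $s=\Delta/n$ it is at most $(4+2q)\Delta/n$. This gives the first bound.

If $q=1$, we do not send the teams home between the two blocks. Team $i$ has status $\sigma_i(N)$ on both sides of this junction. As before, the junction costs at most $d(T')$. Only two days of the last kind remain, and the expected cost is at most $Nd(T)+4s+(\Delta-2s)/N\leq nd(T)+5\Delta/n$.

To derandomize, we try all $N$ starting teams in Step 1 and keep the best schedule.
\end{proof}

For $k\geq n/2$ we have $q\leq2$, so the constant is at most 8. This matches Theorem~\ref{thm:eight}, and the bound for $k=n-1$ matches the second statement of Theorem~\ref{thm:five}. Since $q\leq n/k+1$, we also get~\eqref{eq:zx} with 6 in place of 10.

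\subsection{The Approximation Ratio}
We use the following known bounds.

\begin{lemma}[\cite{wn,imahori,zx}]\label{lem:known}
$nd(T^*)\leq\OPT$, $\Delta\leq(k/2)\OPT$, and $\Delta\leq(n/4)\OPT$.
\end{lemma}

They are not enough when $q=3$. Let $D$ be the maximum of $\sum_v d(v,\pi(v))$ over all permutations $\pi$ of the teams.

\begin{lemma}\label{lem:new}
If $k<n/2$, then $3D\leq\OPT$ and $8\Delta/n\leq\OPT+2D$.
\end{lemma}
\begin{proof}
Let $C_v$ be the travel of team $v$ in an optimal solution.

Let $R_v$ and $r_v$ be the largest and the $(k+1)$-th largest distances from $v$. The $k+1$ farthest teams are not all on one trip, so $C_v\geq2R_v+2r_v$. More than $n/2$ teams, counting $v$, are within distance $r_v$ of $v$. Any two such sets intersect, and hence $d(v,w)\leq r_v+r_w$. So $D\leq\sum_vR_v$ and $D\leq2\sum_vr_v$, which gives the first inequality.

For the second one, fix $v$. Partition the teams into $\{v\}$ and the trips of $v$; there are at least four parts. Repeatedly merge the two smallest parts until three parts $V_1,V_2,V_3$ remain. Each has at most $n/2$ teams. Thus the numbers $\xi_j=1-2|V_j|/n$ are nonnegative and sum to 1. Let $\rho_j$ be the average of $d(v,x)$ over $x\in V_j$, and let $\delta_{ij}$ be the average of $d$ over $V_i\times V_j$. For $x,y\in V_j$, the trips in $V_j$ have total length at least $d(v,x)+d(x,y)+d(y,v)$. Averaging gives
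\[
C_v\geq\sum_j(2\rho_j+\delta_{jj}).
\]

For $i\neq j$, let $l$ denote the third index. Then $(1-\xi_i)(1-\xi_j)=\xi_l+\xi_i\xi_j$. The matrix with entries $n\xi_l/(2|V_i||V_j|)$ on $V_i\times V_j$ for $i\neq j$, and 0 elsewhere, is doubly stochastic. It is a convex combination of permutation matrices, so $\sum_{i\neq j}\xi_l\delta_{ij}\leq2D/n$. Using $\delta_{ij}\leq\rho_i+\rho_j$ for the terms $\xi_i\xi_j$, we get
\[
\frac{4\Delta}{n^2}=\sum_{i,j}(1-\xi_i)(1-\xi_j)\delta_{ij}\leq\sum_j\delta_{jj}+\frac{2D}{n}+2\sum_j\xi_j\rho_j.
\]
Adding $4s(v)/n=2\sum_j(1-\xi_j)\rho_j$ gives $4\Delta/n^2+4s(v)/n\leq C_v+2D/n$. Summing over $v$ completes the proof.
\end{proof}

\begin{theorem}
For metric TTP-$k$ with $2\leq k\leq n-1$, there is a polynomial-time $3.5$-approximation algorithm.
\end{theorem}
\begin{proof}
Compute a cycle $T$ with $d(T)\leq(3/2)d(T^*)$~\cite{christofides,serdyukov}. By Lemma~\ref{lem:known}, $nd(T)\leq(3/2)\OPT$.

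For $k=2$, we use the schedule of~\cite{zx}. Here $\Delta\leq\OPT$. So~\eqref{eq:zx} gives the ratio $7/4+10/n<3.5$ for $n\geq6$, and its version for $k\geq n/2$ gives $13/4$ for $n=4$. For $k\geq3$, we use the schedule of Theorem~\ref{thm:upper}.

\textbf{Case 1: $q\leq2$.} By Lemma~\ref{lem:known}, $(4+2q)\Delta/n\leq8\Delta/n\leq2\OPT$.

\textbf{Case 2: $q\geq4$.} We have $k<n/(q-1)$. By Lemma~\ref{lem:known}, $(4+2q)\Delta/n\leq\frac{q+2}{q-1}\OPT\leq2\OPT$.

\textbf{Case 3: $q=3$.} Here $k<n/2$ and $N>6$. Within a block, the status of $\infty$ can change only on the last day. So its away games in the two seasons split into at most six runs, and within a run it moves from $i$ to $i+n/2$. Every distance is at most $d(T^*)/2$, and hence $C_\infty\leq D+6d(T^*)$. The expression $2s+6(\Delta-2s)/N$ is nondecreasing in $s$, so it is at most $8\Delta/n$. By~\eqref{eq:cost} and Lemma~\ref{lem:new}, the cost is at most
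\[
\tfrac32(n-4)d(T^*)+6d(T^*)+D+8\Delta/n\leq\tfrac32nd(T^*)+\OPT+3D\leq\tfrac72\OPT.\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:concl}
In this paper, we determine the best constant in the bound $nd(T)+c\Delta/n$ in two settings. It is 5 for shift-mirrored schedules with $k=n-1$, and 8 for rotation schedules with $k=n/2$. To beat the ratio $2.75$ for $k=n-1$, one must therefore give up the mirrored second season or use a different analysis, for example one with a coefficient larger than 1 on $nd(T)$.

For arbitrary schedules with $k=n-1$, we only show that the best constant lies between 3 and 5. The whole loss comes from free moves next to two-way gaps. It would be interesting to know whether a schedule can really exploit them.

\end{document}
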